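\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,fullpage,xspace}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{result}{Result}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\npub}{n_{\mathrm{pub}}}
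\newcommand{\npriv}{n_{\mathrm{priv}}}
\newcommand{\Rappor}{\textsc{Rappor}\xspace}
\newcommand{\Raptor}{\textsc{Raptor}\xspace}
\newcommand{\HR}{\textsc{HR}\xspace}

\title{Test without a Seed:\\ The Worth of Public Coins in Locally Private Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For uniformity and independence testing under local differential privacy,
shared randomness is known to reduce the number of users by the square root of
the alphabet size. We ask how much it can save on an arbitrary testing problem
over $k$ symbols. We answer this up to constant factors, for noninteractive
protocols with privacy parameter $\eps\le1$.

If the problem is invariant under relabeling the symbols, the square root is
the limit, and no special mechanism is needed to reach it: whatever a
public-coin protocol can test with $n$ users can be tested from
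$O(\sqrt k\,n)$ reports of \Rappor or of Hadamard Response. A variant of these
mechanisms gives the same bound for all properties of two-way tables that are
invariant under relabeling rows and columns.

Without symmetry the square-root bound fails, and the largest possible saving
is $\Theta(k/\log k)$. We construct a problem on which every private-coin
protocol loses this factor, and we show that every public-coin test can be
derandomized at this cost. The upper bounds come from one simulation theorem,
which evaluates a protocol on all of its seeds from a single batch of reports.
\end{abstract}

\section{Introduction}

A curator who collects data under local differential privacy (LDP) often has
to choose the mechanism before knowing which questions will be asked.
General-purpose mechanisms such as \Rappor~\cite{EPK14,DJW18} and Hadamard
Response (\HR)~\cite{ASZ19} suit this situation, and they require no
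coordination among users. Acharya, Canonne, Freitag, and Tyagi~\cite{ACFT19}
showed that this convenience has a price. Testing whether a distribution on $k$
symbols is uniform or $\gamma$-far from uniform takes
$\Theta(k^{3/2}/(\gamma^2\eps^2))$ reports of either mechanism. Their mechanism
\Raptor, in which all users are asked about one publicly chosen random set,
needs only $\Theta(k/(\gamma^2\eps^2))$.

It was later shown that every private-coin mechanism pays this factor of
$\sqrt k$~\cite{ACT20}. For independence testing on $[k]\times[k]$ the factor
is $k$~\cite{ACFST21}, which is again the square root of the alphabet size. In
both cases the factor was found by computing two sample complexities and
dividing. These computations do not tell the curator what to expect on the next
problem.
\begin{quote}\itshape
Over all testing problems on $k$ symbols, how much can be lost by giving up
public coins? How much can be lost by committing to \Rappor?
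\end{quote}

The answers depend on whether the names of the symbols matter. When they do
not, uniformity testing is already the worst case, and \Rappor is within
$O(\sqrt k)$ of every public-coin protocol. When they do, public coins can be
worth much more than a square root. We state the results first, and then
describe the proofs and the earlier work.

\subsection{Algorithms and results}

A \emph{testing problem} is a pair $\cP=(\cP_0,\cP_1)$ of disjoint sets of
distributions on $[k]$. Each user holds one sample from an unknown
$p\in\cP_b$, and the curator must output $b$ with probability at least $2/3$.
We write $\npub(\cP)$ and $\npriv(\cP)$ for the least number of users with
which a noninteractive $\eps$-LDP protocol can do so, with and without public
coins. The problem is \emph{label-invariant} if both sets are closed under
permutations of $[k]$. Examples include testing uniformity, tolerantly or not,
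and deciding whether the entropy or the support size is small or large.

Our tests have the following form. The full description is in
Section~\ref{sec:simulation}.
\begin{algorithm}[H]
\caption{Testing without the seed, in outline}
\begin{algorithmic}[1]
\State Convert the given public-coin protocol into a test whose acceptance
probability is a quadratic form in the numbers $e^{i\ip vp}$, where $v$ ranges
over $\R^k$.
\State Collect two batches of reports with a private-coin mechanism.
\State From each batch, form unbiased estimates of $e^{i\ip vp}$ for all
typical $v$.
\State Evaluate the form on the two families of estimates, and compare the
value with a threshold.
\end{algorithmic}
\end{algorithm}

\begin{result}[Label-invariant problems]\label{res:symmetric}
Every label-invariant problem $\cP$ on $[k]$ can be solved from
$O(\sqrt k\,\npub(\cP))$ reports of \Rappor, and from as many reports of \HR.
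\end{result}

\noindent Uniformity testing shows that the factor $\sqrt k$ cannot be
improved, even by a private-coin mechanism designed for the problem. The same
factor suffices for estimating any bounded label-invariant functional, with a
constant-factor loss in accuracy (Corollary~\ref{cor:estimation}).
Result~\ref{res:symmetric} can also be read as a lower bound method: a lower
bound against \Rappor alone, divided by $\sqrt k$, holds against all
public-coin protocols. For instance, the public-coin lower bound for uniformity
testing in~\cite{ACFT19} follows from the \Rappor lower bound in that paper.

For arbitrary problems the answer changes.

\begin{result}[Arbitrary problems]\label{res:general}
Every problem $\cP$ on $[k]$ satisfies
\[
\npriv(\cP)=O\Big(\frac{k}{\log k}\,\npub(\cP)\Big).
\]
This is tight. For all large $k$ there is an explicit problem with
$\npub=\Theta(k\log^2k/\eps^2)$ and $\npriv=\Theta(k^2\log k/\eps^2)$.
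\end{result}

\noindent The hard problem asks whether most Walsh--Hadamard coefficients of
$p$ are even or odd multiples of a given step. It is solved optimally by
\Raptor with a random hyperplane as its random set. Both of its hypotheses are
composite, and this is necessary: when the null hypothesis is a single
distribution, the ratio is $O(\sqrt k)$ whatever the alternative. The upper
bound in Result~\ref{res:general} uses a mechanism adapted to $\cP$. With
\Rappor or \HR the worst ratio is $\Theta(k)$.

Independence testing is not label-invariant in the above sense, since only the
rows and the columns of the table may be permuted. That much symmetry is
enough.

\begin{result}[Two-way tables]\label{res:tables}
There is one private-coin mechanism on $[k_1]\times[k_2]$ that solves every
problem $\cP$ invariant under row and column permutations with
$O(\sqrt{k_1k_2}\,\npub(\cP))$ users.
\end{result}

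\noindent Thus the optimal private-coin upper bounds for uniformity and
independence testing both follow from the corresponding \Raptor bounds, with no
further analysis of either problem. Table~\ref{tab:results} collects the
worst-case ratios.

\begin{table}[ht]\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|c|c|}\hline
Class of problems & \Rappor or \HR & Best private-coin protocol\\\hline
Label-invariant & $\Theta(\sqrt k)$ & $\Theta(\sqrt k)$\\\hline
Simple null hypothesis & $\Theta(k)$ & $\Theta(\sqrt k)$\\\hline
All problems & $\Theta(k)$ & $\Theta(k/\log k)$\\\hline
\end{tabular}
\caption{The largest ratio of the required number of users to $\npub$, over
problems on $k$ symbols. The $\Omega(\sqrt k)$ bounds are the known ones for
uniformity testing~\cite{ACFT19,ACT20}. All other bounds are proved here.}
\label{tab:results}
\end{table}

\subsection{Proof techniques}

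We first replace an arbitrary protocol by a test that observes $A_Up+G$, where
$U$ is the seed, $G$ is a standard Gaussian vector, and the columns of the
matrix $A_U$ have norm at most $R=O(\eps\sqrt n)$. No central limit theorem is
involved. From the Gaussian observation we build a random signed measure on
transcripts, and we integrate the curator's decision rule against it. Privacy
gives a second-moment inequality for each user, and these inequalities
multiply without loss.

Next we take the Fourier transform of the \emph{square root} of the Gaussian
likelihood. The acceptance probability becomes $\|\Phi\psi_p\|^2$, where $\Phi$
is an orthogonal projection and $\psi_p=e^{i\ip vp}$ is a function of a random
frequency $v$. The decision rule enters only through $\Phi$, and we use nothing
about it beyond its being a projection.

With $N$ reports of \Rappor, our estimate of a single value $e^{i\ip vp}$ has
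variance exponential in $\|v\|_2^2/(\eps^2N)$, which may be as large as $kn/N$.
For $N$ of order $\sqrt k\,n$, no single estimate is informative. However, the
variance of the quadratic form is controlled by the inner product $\ip v{v'}$
of two \emph{independent} frequencies. For a label-invariant problem we may
permute the symbols at random, and this inner product is then of order
$\sqrt kR^2$ rather than $kR^2$. For a general problem we choose the mechanism
so that independent frequencies are nearly orthogonal in mean square. This
allows individual variances as large as a power of $k$, and so saves a factor
of $\log k$.

For the lower bound we put a Gaussian prior on the Walsh--Hadamard
coefficients. A determinant inequality shows that a fixed matrix $A$ leaves
most of them uncertain, even when they are revealed one after another. Poisson
summation then shows that forcing these coefficients to be all even, or all
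odd, hardly changes the law of the observation.

\paragraph{On the scope of the results.}
Throughout, $k\ge2$ and $\eps\in(0,1]$, and all implied constants are absolute.
The results concern the number of users. We do not claim that the curator's
computation is efficient. Protocols are noninteractive, and
Result~\ref{res:symmetric} is false without this restriction
(Remark~\ref{rem:interaction}).

\subsection{Related prior work}

The closest results are the separations for identity and independence testing
in~\cite{ACFT19,ACT20,ACFST21}. Acharya, Canonne, Han, Sun, and
Tyagi~\cite{ACHST20} determine the cost of identity testing for every length of
the public seed. Public and private coins have also been compared for closeness
testing~\cite{CS24} and, under communication constraints, for Gaussian signal
detection~\cite{SVZ23}. Each of these works treats specific problems. For an
arbitrary problem, an argument in the style of Newman~\cite{New91} fixes enough
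seeds to handle a net of the simplex and runs the protocol on each. This
multiplies the number $n$ of users by $O(k\log(2n))$. We know of no earlier
bound that is sublinear in $k$ for all problems, or for all label-invariant
ones.

General theories of locally private inference are available for tasks with
linear or convex structure. Joseph, Mao, Neel, and Roth~\cite{JMNR19} treat
testing between two convex sets. Edmonds, Nikolov, and Ullman~\cite{ENU20} show
that factorization mechanisms, which release a noisy linear image of $p$, are
nearly optimal for linear queries. Our Gaussian reduction is a statement of
that kind for arbitrary tests, and its proof is related to the $\chi^2$
description of the less-noisy order on channels~\cite{MP18}. The mechanism in
Lemma~\ref{lem:noise}(b) is a variant of the standard randomizers for the
Euclidean ball~\cite{DJW18,BBNS19}.

Several other ideas are borrowed. Gaining a logarithm from unbiased estimates
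of trigonometric functions goes back to Lepski, Nemirovski, and
Spokoiny~\cite{LNS99}. Removing public coins by expressing an acceptance
probability through inner products of vectors indexed by the seed resembles
Yao's simulation by quantum fingerprints~\cite{Yao03}, although everything here
is classical. The pairing and sign-flipping argument in
Appendix~\ref{app:perm} is familiar from permutation tests;
see~\cite{KBW22}. The lower bound adapts the smoothing of lattices by Gaussian
noise~\cite{MR07} and its Gram--Schmidt analysis~\cite{GPV08}.

\section{Notation and Preliminaries}

We view distributions on $[k]$ as vectors in $\R^k$. We write $e_x$ for the
standard basis vectors and $\one$ for the all-ones vector, and we identify
permutations with their matrices. The symbol $\preceq$ denotes the positive
semidefinite order. We use repeatedly that $0\preceq M_j\preceq M_j'$ for all
$j$ implies $\bigotimes_jM_j\preceq\bigotimes_jM_j'$. The letter $G$ always
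denotes a standard Gaussian vector, independent of everything else.

\subsection{Local differential privacy}

A channel $W$ from $[k]$ to a finite set is \emph{$\eps$-LDP} if
$W(z\mid x)\le e^\eps W(z\mid x')$ for all $x,x',z$. Its output law on an input
drawn from $p$ is denoted $Wp$. In a \emph{public-coin protocol}, a seed $U$
with finitely many values is drawn independently of the i.i.d.\ samples
$X_1,\dots,X_n\sim p$. User $j$ passes $X_j$ through an $\eps$-LDP channel
$W_j^U$. The curator sees the seed and the reports and makes a possibly
randomized decision.\footnote{The finiteness assumptions lose nothing. Every
$\eps$-LDP channel on $[k]$ is a post-processing of one with at most $2^k$
outputs (compare~\cite{KOV16}), since its likelihood vectors lie in the cone
generated by $\{1,e^\eps\}^k$. The acceptance probability given the seed is a
polynomial in $p$ of degree at most $n$, so Carath\'eodory's theorem reduces
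the seed to finitely many values.} The protocol is \emph{private-coin} if $U$
is constant. Our lower bounds allow different users to use different channels.
In our private-coin upper bounds they all use the same one.

We consider only problems with $\cP_0,\cP_1$ nonempty and $\npub(\cP)<\infty$.
Repetition and majority vote reduce the error to any positive constant at a
constant-factor cost.

\subsection{Private-coin mechanisms and their noise}

Let $\alpha=\tanh(\eps/2)$, so that $(1+\alpha)/(1-\alpha)=e^\eps$. Since
$0.46\eps\le\alpha\le0.47$, we have
\begin{equation}\label{eq:alpha}
(1+\alpha)/\alpha^2\le7/\eps^2.
\end{equation}

\paragraph{\Rappor.} On input $x$, each bit of $e_x$ is flipped independently
with probability $\beta=1/(e^{\eps/2}+1)$, and the resulting vector is
reported.

\paragraph{Hadamard Response.} Let $K$ be the power of two in $(k,2k]$, and let
$H\in\{\pm1\}^{k\times K}$ consist of $k$ distinct nonconstant rows of the
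Sylvester--Hadamard matrix. These rows are orthogonal and sum to zero. On input
$x$, the report is $z\in[K]$ with probability $(1+\alpha H_{x,z})/K$.

\medskip
Our upper bounds use only one property of a mechanism.

\begin{definition}
A channel has \emph{noise $S$}, where $S$ is a $k\times k$ matrix, if there is
a map $z\mapsto\hat p(z)\in\R^k$ such that, for every input $x$, the report $Z$
satisfies
\[
\E\,\hat p(Z)=e_x\qquad\text{and}\qquad\E\,\hat p(Z)\hat p(Z)^\top\preceq S.
\]
\end{definition}

\noindent When the input is drawn from $p$, the vector $\hat p(Z)$ then has
mean $p$ and second moment at most $S$.

\begin{lemma}\label{lem:noise}
\textup{(a)} \Rappor and \HR have noise $7\eps^{-2}I$.

\textup{(b)} For every positive definite $B$ with diagonal entries at most $1$,
some $\eps$-LDP channel has noise $21\eps^{-2}B^{-1}$.
\end{lemma}

\begin{proof}
(a) For \Rappor take $\hat p(z)=(z-\beta\one)/(1-2\beta)$, and note that
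$1-2\beta=\tanh(\eps/4)\ge0.24\eps$. On input $x$ this vector has mean $e_x$
and independent coordinates of variance at most $5\eps^{-2}$. Its second moment
is therefore at most $(1+5\eps^{-2})I$. For \HR take
$\hat p(z)=(H_{y,z}/\alpha)_{y\in[k]}$. By orthogonality its mean is $e_x$, and
$\E\ip w{\hat p(Z)}^2\le(1+\alpha)\alpha^{-2}\|w\|_2^2$ for every $w$. Now
use~\eqref{eq:alpha}.

(b) Let $\zeta$ be uniform on $\{\pm1\}^k$. The vectors $\E[f(\zeta)\zeta]$,
for odd functions $f\colon\{\pm1\}^k\to[-1,1]$, form a compact convex set. Its
support function is $w\mapsto\E|\ip w\zeta|$. This is at least $\|w\|_2/\sqrt3$,
by H\"older's inequality and $\E\ip w\zeta^4\le3\|w\|_2^4$. The set therefore
contains the ball of radius $1/\sqrt3$. As $\|B^{1/2}e_x\|_2\le1$, we can choose
such functions $f_x$ with $\E[f_x(\zeta)\zeta]=B^{1/2}e_x/\sqrt3$. The channel
$W(z\mid x)=2^{-k}(1+\alpha f_x(z))$ is $\eps$-LDP. On input $x$, the vector
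$\hat p(z)=\sqrt3\,B^{-1/2}z/\alpha$ has mean $e_x$ and second moment at most
$3(1+\alpha)\alpha^{-2}B^{-1}$.
\end{proof}

\subsection{From protocols to Gaussian tests}

\begin{definition}
A \emph{Gaussian test of radius $R$} for $\cP$ consists of a finitely valued
seed $U$ and, for each of its values $u$, a matrix $A_u\in\R^{m\times k}$ and a
measurable map $\varphi_u\colon\R^m\to\{0,1\}$. We require that $A_u\one=0$,
that every column of $A_u$ has Euclidean norm at most $R$, and that
\[
\Pr[\varphi_U(A_Up+G)\ne b]\le1/100
\qquad\text{for all }b\in\{0,1\}\text{ and }p\in\cP_b.
\]
\end{definition}

\begin{lemma}\label{lem:gaussian}
If a public-coin protocol solves $\cP$ with $n$ users, then $\cP$ has a
Gaussian test of radius $R$ with $R^2=\Theta(n\eps^2)$. If the protocol is
private-coin, the seed of the Gaussian test is constant.
\end{lemma}

\begin{proof}
Reduce the error to $1/400$, using $n'=\Theta(n)$ users. Fix the seed and omit
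it from the notation. Let $\mu_j=W_j(\one/k)$, discard the reports of
$\mu_j$-probability zero, and put
\[
A_j(z,x)=e^{\eps/2}\,\frac{W_j(z\mid x)-\mu_j(z)}{\sqrt{\mu_j(z)}}.
\]
Then $A_j\one=0$. Privacy gives $e^{-\eps}\le W_j(z\mid x)/\mu_j(z)\le e^\eps$,
so each column of $A_j$ has squared norm at most
$e^\eps(e^\eps-1)^2\le9\eps^2$. Stack the $A_j$ to form $A$, adding zero rows
so that $m$ is the same for all seeds. We may take $R^2=9n'\eps^2$.

The observation $Ap+G$ provides independent vectors $Y_j=A_jp+G_j$. Define
\[
\hat q_j(z)=\mu_j(z)+e^{-\eps/2}\Big(\sqrt{\mu_j(z)}\,Y_j(z)
-\mu_j(z)\sum_{z'}\sqrt{\mu_j(z')}\,Y_j(z')\Big).
\]
The entries of $\hat q_j$ sum to one, and its mean is $q_j=W_jp$. For any real
function $g$ on the reports,
\[
\Var\ip g{\hat q_j}=e^{-\eps}\Var_{\mu_j}(g)
\le e^{-\eps}\,\E_{\mu_j}\big[(g-\E_{q_j}g)^2\big]\le\Var_{q_j}(g),
\]
because $q_j\ge e^{-\eps}\mu_j$. Adding the squared mean to both sides shows
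that $\E\,\hat q_j\hat q_j^\top\preceq\operatorname{diag}(q_j)$. By
independence, $\hat q=\bigotimes_j\hat q_j$ satisfies
$\E\,\hat q\hat q^\top\preceq\operatorname{diag}(\bigotimes_jq_j)$.

Let $f(z_1,\dots,z_{n'})\in[0,1]$ be the probability that the curator outputs
$1$ on these reports. The entries of $\hat q$ sum to one, so for $p\in\cP_b$,
\[
\E\big(\ip f{\hat q}-b\big)^2=\E\ip{f-b}{\hat q}^2
\le\E\big(f(Z_1,\dots,Z_{n'})-b\big)^2\le\E\big|f(Z_1,\dots,Z_{n'})-b\big|,
\]
where the $Z_j\sim q_j$ are independent. The right side is the error of the
protocol given the seed, and its average over the seed is at most $1/400$. By
Markov's inequality, the test that outputs $1$ when $\ip f{\hat q}\ge1/2$ has
error at most $1/100$.
\end{proof}

To a Gaussian test of radius $R$ we associate the matrix
\begin{equation}\label{eq:B}
B=\tfrac12\big(I+R^{-2}\,\E[A_U^\top A_U]\big).
\end{equation}
It is positive definite with diagonal entries at most $1$. We call the channel
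that Lemma~\ref{lem:noise}(b) provides for this $B$ the \emph{adapted channel}.

\subsection{A warmup for simple null hypotheses}

When there is only one null distribution, a quadratic statistic suffices.

\begin{proposition}\label{prop:simple}
If $\cP_0=\{q\}$, then $\npriv(\cP)=O(\sqrt k\,\npub(\cP))$.
\end{proposition}

\begin{proof}
Take the Gaussian test of Lemma~\ref{lem:gaussian}, and let
$D=\ip{p-q}{B(p-q)}$. The total variation distance between $\mathcal N(y,I)$
and $\mathcal N(y',I)$ is at most $\|y-y'\|_2/2$. Hence
$\E\|A_U(p-q)\|_2\ge1.96$ for $p\in\cP_1$, and so $D\ge R^{-2}$ for these $p$.

Let $\bar p$ and $\bar p'$ be the averages of $\hat p(Z)$ over two batches of
$N$ reports of the adapted channel. The covariance of $B^{1/2}\bar p$ is at most
$\sigma^2I$, where $\sigma^2=21/(\eps^2N)$. Thus $\ip{\bar p-q}{B(\bar p'-q)}$
has mean $D$ and variance at most $2\sigma^2D+k\sigma^4$. By Chebyshev's
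inequality, comparing it with $R^{-2}/2$ solves $\cP$ once $\sigma^2$ is a
small enough multiple of $1/(\sqrt kR^2)$. This takes
$N=O(\sqrt kR^2/\eps^2)$.
\end{proof}

\section{Simulating a Public-Coin Test}\label{sec:simulation}

With two composite hypotheses there is no reference point from which to measure
distance, so we evaluate the given test itself. Fix a Gaussian test. Let
$\omega\sim\mathcal N(0,I_m/4)$ be independent of $U$, and let $\nu$ be the law
of $a=(U,\omega)$. The \emph{frequency} of the test is the random vector
\[
v=v(a)=A_U^\top\omega\in\R^k.
\]
Its coordinates sum to zero. Given $U$, each is a centered Gaussian of variance
at most $R^2/4$. We write $a'$ for an independent copy of $a$, and $v'=v(a')$.
Let $\psi_p(a)=e^{i\ip vp}$, a unit vector in the complex Hilbert space
$L^2(\nu)$. Norms without subscripts refer to this space.

\begin{lemma}\label{lem:fourier}
There is an orthogonal projection $\Phi$ on $L^2(\nu)$ such that, for every
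$p$,
\[
\Pr[\varphi_U(A_Up+G)=1]=\|\Phi\psi_p\|^2.
\]
\end{lemma}

\begin{proof}
Let $g(y)=(2\pi)^{-m/4}e^{-\|y\|_2^2/4}$ be the square root of the standard
Gaussian density. Let $\mathcal F$ be the unitary Fourier transform with kernel
$(2\pi)^{-m/2}e^{i\ip\omega y}$. Then
$\mathcal Fg(\omega)=(2/\pi)^{m/4}e^{-\|\omega\|_2^2}$, whose square is the
density of $\mathcal N(0,I/4)$. Hence $\mathcal Uf=\mathcal Ff/\mathcal Fg$
defines a unitary map from $L^2(\R^m)$ onto $L^2(\mathcal N(0,I/4))$. It sends
$g(\cdot-y)$ to the function $\omega\mapsto e^{i\ip\omega y}$.

Multiplication by $\varphi_u$ is an orthogonal projection on $L^2(\R^m)$, so
$\Phi_u=\mathcal U\varphi_u\mathcal U^{-1}$ is an orthogonal projection too.
The squared norm of $\Phi_u\psi_p(u,\cdot)$ equals
$\int\varphi_u(y)g(y-A_up)^2\,dy$, which is the probability of output $1$ given
$U=u$. Let $\Phi$ act as $\Phi_u$ on each slice $\{U=u\}$.
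\end{proof}

The next theorem reduces the sample complexity to a bound on the inner product
of two independent frequencies.

\begin{theorem}[Simulation]\label{thm:simulation}
Consider a Gaussian test for $\cP$ and a channel with noise $S$. Let $\cE$ be
an event with $\nu(\cE)\ge99/100$ on which $v$ is bounded. Suppose that $L>0$
satisfies
\begin{equation}\label{eq:overlap}
\E\Big[\one_\cE(a)\one_\cE(a')\exp\big(|\ip v{Sv'}|/L\big)\Big]\le4.
\end{equation}
Then Algorithm~\ref{alg:simulation} solves $\cP$ from $\lceil8000L\rceil$
reports of the channel.
\end{theorem}

\begin{algorithm}[ht]
\caption{Testing without the seed}\label{alg:simulation}
\begin{algorithmic}[1]
\Require The projection $\Phi$, the event $\cE$, the number $L$, and
$\lceil8000L\rceil$ reports
\State Set $N\gets400L$, and draw independent Poisson variables $J,J'$ of mean
$N$.
\State If $J+J'$ exceeds the number of reports, \Return $0$.
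\State From the first $J$ reports, form the function
\[
\Psi(a)=\one_\cE(a)\prod_{j=1}^J\Big(1+\frac{i\,\ip{v(a)}{\hat p(Z_j)}}{N}\Big).
\]
\State Form $\Psi'$ in the same way from the next $J'$ reports.
\State Compute $T\gets\operatorname{Re}\ip{\Phi\Psi}{\Psi'}_{L^2(\nu)}$.
\State \Return $1$ if $T\ge2/5$, and $0$ otherwise.
\end{algorithmic}
\end{algorithm}

\begin{proof}
By Markov's inequality the algorithm runs out of reports with probability at
most $1/10$. It suffices to show that the error is at most $1/6$ when the
supply of reports is unlimited. In that case $\Psi$ and $\Psi'$ are independent
and identically distributed.

\emph{The mean.} For any complex function $f$ of a report,
\begin{equation}\label{eq:poisson}
\E\prod_{j=1}^Jf(Z_j)=\exp\big(N(\E f(Z)-1)\big).
\end{equation}
Hence $\E\Psi=\psi$, where $\psi=\one_\cE\psi_p$. Since $v$ is bounded on
$\cE$, we also have $\E\|\Psi\|^2<\infty$. By independence,
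$\E T=\|\Phi\psi\|^2$. Now $\|\psi-\psi_p\|\le1/10$, so
Lemma~\ref{lem:fourier} gives
\begin{equation}\label{eq:means}
\E T\le(0.1+0.1)^2=0.04\ \text{ if }p\in\cP_0,\qquad
\E T\ge(\sqrt{0.99}-0.1)^2\ge0.8\ \text{ if }p\in\cP_1.
\end{equation}

\emph{The covariance of $\Psi$.} Put $\xi=\Psi-\psi$ and
$S_p=\E\,\hat p(Z)\hat p(Z)^\top$. By~\eqref{eq:poisson}, the covariance
operator $C$ of $\xi$ has kernel
\[
\E\big[\xi(a)\overline{\xi(a')}\big]
=\psi(a)\overline{\psi(a')}\,\big(e^{\ip v{S_pv'}/N}-1\big)
=\psi(a)\overline{\psi(a')}\sum_{d\ge1}
\frac{\ip{v^{\otimes d}}{S_p^{\otimes d}\,v'^{\otimes d}}}{d!\,N^d}.
\]
Let $C_S$ be the operator obtained by replacing $S_p$ with $S$ in this kernel.
Since $S_p^{\otimes d}\preceq S^{\otimes d}$ for every $d$, we have
$0\preceq C\preceq C_S$. It follows that
$\tr(C^2)\le\tr(CC_S)\le\tr(C_S^2)$. For real $t$, convexity gives
$|e^{t/200}-1|\le e^{|t|/200}-1\le e^{|t|}/200$. Taking $t=\ip v{Sv'}/(2L)$ and
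using~\eqref{eq:overlap}, we get
\[
\tr(C_S^2)=\E\Big[\one_\cE(a)\one_\cE(a')\big(e^{\ip v{Sv'}/N}-1\big)^2\Big]
\le\frac4{200^2}=10^{-4}.
\]
So the Hilbert--Schmidt norm of $C$ is at most $1/100$, and hence so is its
operator norm.

\emph{The variance of $T$.} With $\xi'=\Psi'-\psi$,
\[
\ip{\Phi\Psi}{\Psi'}-\|\Phi\psi\|^2
=\ip\xi{\Phi\psi}+\ip{\Phi\psi}{\xi'}+\ip{\Phi\xi}{\xi'}.
\]
The three terms are uncorrelated, because $\xi$ and $\xi'$ are independent and
centered. Therefore
\[
\Var T\le2\ip{C\Phi\psi}{\Phi\psi}+\tr(\Phi C\Phi C)
\le2\|C\|_{\mathrm{op}}+\|C\|_{\mathrm{HS}}^2\le0.0201.
\]
By~\eqref{eq:means} and Chebyshev's inequality, the error is at most
$0.0201/0.36^2<1/6$.
\end{proof}

\section{Label-Invariant Testing using Existing Mechanisms}

\subsection{The square-root bound}

We now prove Result~\ref{res:symmetric}.

\begin{theorem}\label{thm:symmetric}
If a public-coin protocol solves a label-invariant problem on $[k]$ with $n$
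users, then the problem can be solved from $O(\sqrt k\,n)$ reports of \Rappor,
and from $O(\sqrt k\,n)$ reports of \HR.
\end{theorem}

We need a concentration bound for random permutations, which is proved in
Appendix~\ref{app:perm}. Its second part will be used in
Section~\ref{sec:tables}. There, tables are viewed as vectors in
$\R^{k_1}\otimes\R^{k_2}$, and norms are entrywise.

\begin{lemma}\label{lem:perm}
Let $w,w'$ be fixed, and let $\Lambda>0$ satisfy
$\Lambda\ge12\|w\|_4\|w'\|_4$. Then $\E\,e^{|X|/\Lambda}\le4$ in each of the
following cases.
\begin{enumerate}
\item[\textup{(a)}] The vectors $w,w'\in\R^\ell$, $\ell\ge2$, sum to zero, and
$X=\ip w{\pi w'}$ for a uniform permutation $\pi$.
\item[\textup{(b)}] The $k_1\times k_2$ tables $w,w'$, $k_1,k_2\ge2$, have all
row and column sums zero, and $X=\ip w{(\pi_1\otimes\pi_2)w'}$ for independent
uniform permutations $\pi_1,\pi_2$.
\end{enumerate}
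\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:symmetric}]
Take a Gaussian test with $R^2=\Theta(n\eps^2)$ from Lemma~\ref{lem:gaussian},
and let $v_0$ be its frequency. Add an independent uniform permutation $\pi$ to
the seed, and replace $A_U$ by $A_U\pi$. Since $p\in\cP_b$ implies
$\pi p\in\cP_b$, this is again a Gaussian test of radius $R$ for $\cP$. Its
frequency is $v=\pi^\top v_0$.

We have $\E\|v\|_4^4\le3kR^4/16$. By Markov's inequality the event
\begin{equation}\label{eq:event}
\cE=\big\{\|v\|_4^4\le20kR^4\big\}
\end{equation}
has probability at least $99/100$. It depends only on $v_0$. Condition on two
vectors $v_0,v_0'$ for which it holds. Then
$\ip v{v'}=\ip{v_0}{\pi\pi'^\top v_0'}$, and $\pi\pi'^\top$ is uniform. Also
$12\|v_0\|_4\|v_0'\|_4\le12\sqrt{20k}\,R^2$, so Lemma~\ref{lem:perm}(a) applies
with $\Lambda=54\sqrt kR^2$.

Both mechanisms have noise $S=7\eps^{-2}I$. Thus~\eqref{eq:overlap} holds with
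$L=7\Lambda/\eps^2=O(\sqrt k\,n)$, and Theorem~\ref{thm:simulation} completes
the proof.
\end{proof}

\subsection{Estimating label-invariant functionals}

The mechanism in Theorem~\ref{thm:symmetric} does not depend on the problem, so
many tests can share the same reports. This lets us pass from testing to
estimation with no logarithmic loss.

\begin{corollary}\label{cor:estimation}
Let $F$ be a bounded real function of $p$ that is invariant under permutations
of $[k]$. Suppose that a public-coin protocol with $n$ users estimates $F(p)$
within $\gamma$ with probability $2/3$, for every $p$. Then $F(p)$ can be
estimated within $4\gamma$, with probability $2/3$, from $O(\sqrt k\,n)$
reports of \Rappor or of \HR.
\end{corollary}

\begin{proof}
Cover the closed $\gamma$-neighborhood of the range of $F$ by finitely many
consecutive half-open cells of length $2\gamma$. Let $g$ be a coloring of the
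cells by $0$ and $1$. For $y$ in the range, say that $g$ \emph{assigns} $b$ to
$y$ if all cells meeting $[y-\gamma,y+\gamma]$ have color $b$. There are at
most two such cells. Let $\cP^g_b$ be the set of $p$ such that $g$ assigns $b$
to $F(p)$. This problem is label-invariant, and the given protocol solves it by
returning the color of its estimate.

By Theorem~\ref{thm:symmetric} and repetition, every $\cP^g$ can be solved with
error $1/50$ from $O(\sqrt k\,n)$ reports (trivially so if one hypothesis is
empty). Run all these tests on the same reports, and call the answers $b_g$.
Let $D(y)$ be the fraction of colorings $g$ that assign $1-b_g$ to $y$, and
output a minimizer of $D$.

Since $\E D(F(p))\le1/50$, we have $D(F(p))<1/16$ with probability at least
$2/3$. If $|y-F(p)|\ge4\gamma$, the cells relevant to $y$ and to $F(p)$ are
disjoint. At least a $1/8$ fraction of colorings then assign opposite bits to
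these two points, so $D(y)+D(F(p))\ge1/8$. On the event above, such a $y$ is
not a minimizer.
\end{proof}

\section{Optimal Derandomization of Arbitrary Tests}

Without symmetry, all frequencies may point in the same direction. The adapted
channel compensates by having less noise in the directions that occur most
often.

\begin{theorem}\label{thm:general}
Suppose that a public-coin protocol solves a problem on $[k]$ with $n$ users.
Then the problem can be solved
\begin{enumerate}
\item[\textup{(a)}] from $O(nk/\log k)$ reports of a single $\eps$-LDP channel;
\item[\textup{(b)}] from $O(nk)$ reports of \Rappor or of \HR.
\end{enumerate}
\end{theorem}

\begin{proof}
Take a Gaussian test with $R^2=\Theta(n\eps^2)$.

(a) Use the adapted channel. It has noise $S=21\eps^{-2}B^{-1}$, with $B$ as
in~\eqref{eq:B}. Put $y=2B^{-1/2}v/R$, and define $y'$ from $v'$ in the same
way. Since $\E\,vv^\top=\E[A_U^\top A_U]/4\preceq R^2B/2$, we have
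$\E\,yy^\top\preceq2I$. Consequently
\[
\E\|y\|_2^2\le2k,\qquad\E\ip y{y'}^2=\|\E\,yy^\top\|_F^2\le4k.
\]
The event $\cE=\{\|y\|_2^2\le200k\}$ has probability at least $99/100$. Let
$\Lambda=400k/\ln k$. When $a,a'\in\cE$, we have
$|\ip y{y'}|/\Lambda\le\frac12\ln k$. The inequality
$e^{|t|}\le2\cosh t\le2+t^2e^{|t|}$ now gives
\[
\E\Big[\one_\cE(a)\one_\cE(a')\,e^{|\ip y{y'}|/\Lambda}\Big]
\le2+\sqrt k\cdot\frac{4k}{\Lambda^2}
=2+\frac{\ln^2k}{40000\sqrt k}\le4.
\]
As $\ip v{Sv'}=\frac{21R^2}{4\eps^2}\ip y{y'}$, condition~\eqref{eq:overlap}
holds with $L=21R^2\Lambda/(4\eps^2)=O(nk/\log k)$. Apply
Theorem~\ref{thm:simulation}.

(b) Here $S=7\eps^{-2}I$. The event $\cE=\{\|v\|_2^2\le25kR^2\}$ has
probability at least $99/100$. By the Cauchy--Schwarz inequality,
\eqref{eq:overlap} holds with $L=175kR^2/\eps^2=O(nk)$.
\end{proof}

\section{Proofs of Optimality}

\subsection{Lower bound for private-coin mechanisms}

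Let $k$ be large, and let $K=2^d$ be the largest power of two not exceeding
$k$. Identify $K$ of the symbols with $\mathbb F_2^d$, and consider only
distributions supported on them. Let $\chi_1,\dots,\chi_r$, where $r=K-1$, be
the nonconstant characters of $\mathbb F_2^d$, extended by zero to the other
symbols. Put $h=1/(4\sqrt K\ln K)$. The \emph{parity problem} is given by
\[
\cP_b=\big\{p:\ \ip{\chi_s}p/h\in b+2\Z\ \text{ for at least $3r/4$ values of
}s\big\},\qquad b\in\{0,1\}.
\]
These sets are disjoint. The first contains the uniform distribution on
$\mathbb F_2^d$. The second contains its mixture with a point mass of
weight~$h$.

\begin{theorem}\label{thm:parity}
For all sufficiently large $k$, the parity problem has
\[
\npub=\Theta\Big(\frac{k\log^2k}{\eps^2}\Big)\qquad\text{and}\qquad
\npriv=\Theta\Big(\frac{k^2\log k}{\eps^2}\Big).
\]
\end{theorem}

\begin{proof}
We prove the upper bound on $\npub$ and the lower bound on $\npriv$. The other
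two bounds then follow from Theorem~\ref{thm:general}(a).

With public coins, choose $s\in[r]$ uniformly, and let each user report
$\chi_s(X_j)$ by binary randomized response. With $O(1/(h^2\eps^2))$ users, the
curator estimates $\ip{\chi_s}p/h$ with error less than $1/2$, except with
probability $1/12$. It outputs the parity of the nearest integer. The total
error is at most $1/4+1/12=1/3$.

For private coins, by Lemma~\ref{lem:gaussian} it suffices to show that every
Gaussian test $(A,\varphi)$ with constant seed has $R^2>2rK\ln K$. Suppose, for
a contradiction, that $R^2\le2rK\ln K$. For $\theta\in\R^r$ let
\[
p_\theta(x)=\frac1K\Big(1+h\sum_{s=1}^r\theta_s\chi_s(x)\Big),
\qquad x\in\mathbb F_2^d.
\]
This vector sums to one and has $\ip{\chi_s}{p_\theta}=h\theta_s$, though it
may have negative entries. After subtracting the known vector $Ap_0$, the
observation is $Y=M\theta+G$, where $M$ has columns $hA\chi_s/K$. We regard
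$\varphi$ as a function of $Y$. The vectors $\chi_s/\sqrt K$ are orthonormal
and are supported on the same $K$ symbols, so $\|M\|_F^2\le h^2R^2$. With
$\sigma^2=2\ln K$, this gives
\begin{equation}\label{eq:budget}
\sigma^2\|M\|_F^2\le r/4.
\end{equation}

\emph{Step 1: most coefficients remain uncertain.}
Let $\theta\sim\mathcal N(0,\sigma^2I)$. Given $Y$, the vector $\theta$ is
Gaussian with covariance $\sigma^2(I+\sigma^2M^\top M)^{-1}$. Put
\[
\tau_s^2=\Var(\theta_s\mid Y,\theta_1,\dots,\theta_{s-1}).
\]
These numbers are deterministic and lie in $(0,\sigma^2]$, and their product is
the determinant of that covariance. By~\eqref{eq:budget},
\[
\sum_{s=1}^r\ln\frac{\sigma^2}{\tau_s^2}=\ln\det(I+\sigma^2M^\top M)
\le\sigma^2\|M\|_F^2\le\frac r4.
\]
The summands are nonnegative, so $\cI=\{s:\tau_s^2\ge\sigma^2/e\}$ has at least
$3r/4$ elements.

\emph{Step 2: their parities are hidden.}
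Let $g_\tau$ be the density of $\mathcal N(0,\tau^2)$. If
$\tau^2\ge\sigma^2/e$, then $\pi^2\tau^2/2\ge3\ln K$. Poisson summation then
gives, for every real $t$,
\begin{equation}\label{eq:smoothing}
\Big|2\sum_{j\in\Z}g_\tau(t+2j)-1\Big|
\le2\sum_{l\ge1}e^{-\pi^2\tau^2l^2/2}\le\eta,\qquad\text{where }\eta=3K^{-3}.
\end{equation}
Let $\lambda_b$ be the product measure on $\R^r$ whose $s$th factor is twice
the counting measure on $b+2\Z$ if $s\in\cI$, and Lebesgue measure otherwise.
Define
\[
\rho_b(d\theta)=\prod_{s=1}^rg_\sigma(\theta_s)\,\lambda_b(d\theta).
\]
By~\eqref{eq:smoothing}, $\rho_b$ has total mass $1+O(K^{-2})$.

Write $f(y)$, $f(y\mid\theta)$ and $f(\theta\mid y)$ for the densities in the
Gaussian model of Step~1. When $\theta$ is weighted by $\rho_b$ instead, the
observation has density
\[
f_b(y)=\int f(y\mid\theta)\,\rho_b(d\theta)
=f(y)\int f(\theta\mid y)\,\lambda_b(d\theta).
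\]
Here $f(\theta\mid y)=\prod_sg_{\tau_s}(\theta_s-c_s)$, where $c_s$ depends only
on $y$ and $\theta_1,\dots,\theta_{s-1}$. Integrate in the order
$\theta_r,\dots,\theta_1$. A coordinate outside $\cI$ contributes the factor
$1$. By~\eqref{eq:smoothing}, a coordinate in $\cI$ contributes a factor in
$[1-\eta,1+\eta]$, whatever the remaining variables are. Thus
$(1-\eta)^r\le f_b/f\le(1+\eta)^r$ everywhere, and
\begin{equation}\label{eq:close}
\int|f_b-f|=O(K^{-2})\qquad\text{for }b\in\{0,1\}.
\end{equation}

\emph{Step 3: the priors concentrate on distributions.}
Completing the square and using~\eqref{eq:smoothing} shows that
$\int e^{\ip w\theta}\rho_b(d\theta)\le(1+\eta)^re^{\sigma^2\|w\|_2^2/2}$ for
all $w\in\R^r$. For each $x$, the Chernoff bound therefore gives
\[
\rho_b\Big\{\sum_s\theta_s\chi_s(x)<-\frac1h\Big\}
\le(1+\eta)^r\exp\Big(-\frac1{2h^2r\sigma^2}\Big)\le(1+\eta)^rK^{-4}.
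\]
So $p_\theta$ is a distribution outside a set of $\rho_b$-measure $O(K^{-3})$.
Since $|\cI|\ge3r/4$, it also belongs to $\cP_b$ outside such a set.

The guarantee of the test now gives
$\int_{\{\varphi\ne b\}}f_b\le1/100+O(K^{-2})$ for both values of $b$.
By~\eqref{eq:close},
\[
1=\int_{\{\varphi\ne0\}}f+\int_{\{\varphi\ne1\}}f\le\frac2{100}+O(K^{-2}),
\]
which is false for large $K$.
\end{proof}

Theorems~\ref{thm:general} and~\ref{thm:parity} prove Result~\ref{res:general}.

\begin{remark}
For $k=2^d$ the parity problem is invariant under all invertible affine maps of
$\mathbb F_2^d$, since these permute the nonconstant characters up to sign. The
affine group is $3$-transitive. So in Theorem~\ref{thm:symmetric} the symmetric
group cannot be replaced by an arbitrary $3$-transitive group.
\end{remark}

\subsection{Lower bound for \Rappor and Hadamard Response}

The logarithmic saving in Theorem~\ref{thm:general}(a) is not available with
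these two mechanisms, even for two simple hypotheses.

\begin{proposition}\label{prop:rappor}
With \Rappor or \HR, distinguishing $p$ from $q$ takes
$\Omega(1/(\eps^2\|p-q\|_2^2))$ reports. In particular, some pair $p,q$
requires $\Omega(k/\eps^2)$ reports and has $\npub=O(1/\eps^2)$.
\end{proposition}

\begin{proof}
For \Rappor, let $\mu$ be the law of $k$ independent bits of mean $\beta$.
Under $\mu$, the ratios $W(z\mid x)/\mu(z)$, $x\in[k]$, are independent, have
mean one, and take the values $e^{\pm\eps/2}$. Since $Wq\ge e^{-\eps/2}\mu$, it
follows that $\chi^2(Wp\,\|\,Wq)=O(\eps^2\|p-q\|_2^2)$. For \HR, orthogonality
bounds this divergence by $\alpha^2(1-\alpha)^{-1}\|p-q\|_2^2$. Relative
entropy is at most $\chi^2$ and adds over users, so Pinsker's inequality gives
the first claim.

For the second, let $p$ be uniform on a set of size $\lfloor k/2\rfloor$, and
let $q$ be uniform on its complement. Then $\|p-q\|_2^2=O(1/k)$. Randomized
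response applied to membership in the set distinguishes the two with
$O(1/\eps^2)$ users.
\end{proof}

\begin{remark}\label{rem:interaction}
Theorem~\ref{thm:symmetric} does not extend to interactive protocols. For even
$k\ge4$, let $\cP_b$ consist of the distributions that spread mass $3/4+b/k^2$
evenly over some half of the symbols, and the rest evenly over the other half.
A first round identifies the heavier half with $O(k^2\log k/\eps^2)$ reports of
\Rappor. A second round determines its mass with $O(k^4/\eps^2)$ users. By
Proposition~\ref{prop:rappor}, \Rappor alone needs $\Omega(k^5/\eps^2)$
reports.
\end{remark}

\section{Testing Properties of Two-Way Tables}\label{sec:tables}

Let the alphabet be $[k_1]\times[k_2]$, with $k_1,k_2\ge2$ and $k=k_1k_2$. The
mechanism for Result~\ref{res:tables} spends part of its reports on the two
marginals.

\begin{algorithm}[H]
\caption{A mechanism for two-way tables}\label{alg:tables}
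\begin{algorithmic}[1]
\State A user holding $(x,y)$ privately picks one of $(x,y)$, $x$ and $y$,
uniformly at random.
\State The user reports it with \HR (or \Rappor) on the disjoint union
$([k_1]\times[k_2])\sqcup[k_1]\sqcup[k_2]$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:tables}
Suppose that $\cP_0$ and $\cP_1$ are closed under permutations of the rows and
of the columns. If a public-coin protocol solves $\cP$ with $n$ users, then
$\cP$ can be solved from $O(\sqrt k\,n)$ reports of
Algorithm~\ref{alg:tables}.
\end{theorem}

\begin{proof}
The mechanism is an $\eps$-LDP channel applied to a random function of the
input, so it is $\eps$-LDP. Let $D$ be the linear map $p\mapsto(p,p_1,p_2)$,
where $p_1$ and $p_2$ are the vectors of row and column sums, and let
$Q=D^\top D$. On input $(x,y)$, the estimate $\hat q$ of
Lemma~\ref{lem:noise}(a) has mean $De_{(x,y)}/3$ and second moment at most
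$7\eps^{-2}I$. Taking $\hat p=3Q^{-1}D^\top\hat q$ shows that the mechanism has
noise $S=63\eps^{-2}Q^{-1}$.

Take a Gaussian test with $R^2=\Theta(n\eps^2)$. Symmetrize it as in the proof
of Theorem~\ref{thm:symmetric}, now with independent uniform row and column
permutations, and use the event $\cE$ of~\eqref{eq:event}. Write
\[
v=r\otimes\one+\one\otimes c+w,
\]
where $r$ and $c$ are the vectors of row and column averages of $v$. Since $v$
sums to zero, so do $r$, $c$, and every row and column of $w$. The three
summands lie in mutually orthogonal subspaces, on which $Q$ acts as
multiplication by $1+k_2$, $1+k_1$ and $1$, respectively. Hence
\begin{equation}\label{eq:three}
\ip v{Q^{-1}v'}=\frac{k_2}{1+k_2}\ip r{r'}+\frac{k_1}{1+k_1}\ip c{c'}
+\ip w{w'}.
\end{equation}

By Jensen's inequality, $\|r\|_4\le\|r\otimes\one\|_4\le\|v\|_4$, and likewise
for $c$. It follows that $\|w\|_4\le3\|v\|_4$. The decomposition commutes with
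row and column permutations. Condition on the two frequencies before they are
permuted, with both in $\cE$. Then Lemma~\ref{lem:perm} applies to each of the
three inner products in~\eqref{eq:three}, with $\Lambda=9\cdot54\sqrt kR^2$. By
convexity of the exponential, the conditional expectation of
$\exp(|\ip v{Q^{-1}v'}|/(3\Lambda))$ is at most $4$. Thus~\eqref{eq:overlap}
holds with $L=189\Lambda/\eps^2=O(\sqrt k\,n)$, and
Theorem~\ref{thm:simulation} applies.
\end{proof}

The factor $\sqrt k$ is again optimal, since uniformity testing on
$[k_1]\times[k_2]$ is one of these problems. The proof does not extend directly
to three-way tables, where the corresponding inner product is a cubic form in
random signs and need not have exponential tails at the required scale. We do
not know whether the square-root bound holds there.

\appendix
\section{Proof of Lemma~\ref{lem:perm}}\label{app:perm}

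Let $t=\pm1/\Lambda$. In both cases we show that $\E e^{tX}\le e^{1/2}$. This
gives $\E e^{|X|/\Lambda}\le2e^{1/2}<4$.

\begin{proof}[Proof of \textup{(a)}]
Let $\cM$ be a uniformly random set of $\lfloor\ell/2\rfloor$ disjoint pairs in
$[\ell]$, independent of $\pi$. For a pair $j=\{x,y\}$ with $x<y$, put
$d_j=(e_x-e_y)/\sqrt2$. The matrix $\E\sum_{j\in\cM}d_jd_j^\top$ commutes with
all permutations, annihilates $\one$, and has trace $\lfloor\ell/2\rfloor$. It
is therefore $\kappa_\ell$ times the orthogonal projection onto $\one^\perp$,
where $\kappa_\ell=\lfloor\ell/2\rfloor/(\ell-1)\ge1/2$. Since $w\perp\one$,
\[
X=\kappa_\ell^{-1}\,\E_\cM\sum_{j\in\cM}c_j,
\qquad\text{where }c_j=\ip w{d_j}\ip{d_j}{\pi w'}.
\]
For fixed $\cM$, follow $\pi$ by swapping each pair of $\cM$ independently with
probability $1/2$. This preserves the law of $\pi$, and it multiplies the $c_j$
by independent uniform signs $s_j$. Jensen's inequality and
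$\cosh u\le e^{u^2/2}$ give
\[
\E e^{tX}\le\E\exp\Big(\frac t{\kappa_\ell}\sum_js_jc_j\Big)
\le\E\exp\Big(2t^2\sum_jc_j^2\Big).
\]
From $(a-b)^4\le8(a^4+b^4)$ we get, for every vector $z$,
\begin{equation}\label{eq:fourth}
\sum_{j\in\cM}\ip z{d_j}^4\le2\|z\|_4^4.
\end{equation}
By the Cauchy--Schwarz inequality, $\sum_jc_j^2\le2\|w\|_4^2\|w'\|_4^2$. The
exponent is thus at most $4/144$.
\end{proof}

\begin{proof}[Proof of \textup{(b)}]
Take independent random matchings $\cM_1$ of the rows and $\cM_2$ of the
columns, and define a matrix $\Gamma$ by
\[
\Gamma_{j,l}=\ip w{d_j\otimes d_l}\,\ip{d_j\otimes d_l}{(\pi_1\otimes\pi_2)w'},
\qquad j\in\cM_1,\ l\in\cM_2.
\]
Since $w\in\one^\perp\otimes\one^\perp$, we have
$X=(\kappa_{k_1}\kappa_{k_2})^{-1}\,\E_{\cM_1,\cM_2}\sum_{j,l}\Gamma_{j,l}$.
Random swaps within the pairs multiply $\Gamma_{j,l}$ by $s_js_l'$, where
$s$ and $s'$ are independent uniform sign vectors. As in (a), it follows that
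\[
\E e^{tX}\le\E e^{\lambda\ip s{\Gamma s'}},
\qquad\text{where }\lambda=t/(\kappa_{k_1}\kappa_{k_2}).
\]
Applying~\eqref{eq:fourth} in each coordinate, and then the Cauchy--Schwarz
inequality, gives $\|\Gamma\|_F^2\le4\|w\|_4^2\|w'\|_4^2$. As
$\lambda^2\le16t^2$, we get $\lambda^2\|\Gamma\|_F^2\le64/144<1/2$.

Fix $\Gamma$, and let $\sigma_j$ be its singular values. Using
$\cosh u\le e^{u^2/2}$ first for $s$ and then for $s'$,
\[
\E e^{\lambda\ip s{\Gamma s'}}
\le\E e^{\lambda^2\|\Gamma s'\|_2^2/2}
=\E e^{\lambda\ip G{\Gamma s'}}
\le\E e^{\lambda^2\|\Gamma^\top G\|_2^2/2}
=\prod_j(1-\lambda^2\sigma_j^2)^{-1/2}.
\]
Finally, $(1-u)^{-1/2}\le e^u$ for $0\le u\le1/2$, so the product is at most
$e^{\lambda^2\|\Gamma\|_F^2}\le e^{1/2}$.
\end{proof}

\end{document}
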